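\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\def\mcb{{\mathcal B}}
\def\mcc{{\mathcal C}}
\def\mce{{\mathcal E}}
\def\mcs{{\mathcal S}}
\def\mbr{{\mathbb R}}
\def\mbs{{\mathbb S}}
\def\one{{\mathbf 1}}
\def\eps{\epsilon}
\def\La{\Lambda}
\def\supp{\operatorname{supp}}

\begin{document}
\title[Limited angle tomography on sums of ellipses]{Lipschitz stability of limited angle tomography on sums of ellipses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Neural networks for limited angle tomography are often trained on superpositions of ellipses. We prove that on sums of $K$ ellipses of bounded aspect ratio, the limited angle Radon transform is Lipschitz stable in the same norms as the full transform. The sizes, positions and intensities are unrestricted, and no separation is assumed. The stability constant grows polynomially in $K$. As the visible angle $\delta$ shrinks, it grows like a power of $1/\delta$ that does not depend on $K$. For constant intensities and $L^2$ data, the sharp exponent is $9/2$.
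\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{sec-intro}
For a real function $f$ on $\mbr^2$, write the Radon transform as
\[
Rf(p,v)=\int_\mbr f(pv+tv^\perp)\,dt,\qquad p\in\mbr,\ v\in\mbs^1.
\]
Given $\delta\in(0,\pi/2)$, the limited angle transform $R_\delta f$ is the restriction of $Rf$ to directions in the arc $\mcs_\delta=\{(\cos\theta,\sin\theta):|\theta|\le\delta\}$. The Fourier transform of $Rf(\cdot,v)$ is $\lambda\mapsto\hat f(\lambda v)$, so the data give $\hat f$ on a double cone. This determines a compactly supported $f$, but very unstably \cite{Dav,Nat}. Edges whose normals lie outside the cone are invisible \cite{Qui}, and under Sobolev bounds one cannot do better than logarithmic stability, see \cite{CDR,KRS}.

Trained networks nevertheless recover many invisible edges \cite{BKL,BGR}. To explain this, Wang and Zhong \cite{WZ} introduced the set $\mathcal D_{N,\eps}$ of functions on the unit disk $\mcb$ whose $L^2$ norm is at most $N$ times the $H^{-1/2}$ norm of their part in the cone of half-angle $\delta+\eps$. They proved that $\|R_\delta f\|_{L^2}$ controls that part when $\eps$ is a small multiple of $N^{-4}$. They also trained a U-Net on the random ellipses of \cite{BGR}. It restored invisible edges well, except on some thin ellipses.

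Robustness of a reconstruction requires an estimate for the difference of two images. The set $\mathcal D_{N,\eps}$ does not supply one, because its differences fill $L^2(\mcb)$ as soon as one function satisfies the defining inequality strictly. The images in the experiment have a better property: the difference of two sums of $K$ ellipses is a sum of $2K$ ellipses. This suggests asking whether the problem is ill-posed at all on such images, and how much each additional ellipse costs.

The purpose of this paper is to answer these questions. Let $\mce^m_{K,\kappa}$ be the set of functions
\begin{equation}\label{eq-class}
f=\sum_{j=1}^K P_j\one_{E_j},
\end{equation}
where the $E_j$ are ellipses with aspect ratio at most $\kappa$, and the $P_j$ are real polynomials of degree at most $m\in\{0,1\}$. The case $m=1$ models the intensity gradients in the data set. For $-1/2\le s<1/2$, put
\[
\|f\|_s^2=\int_{\mbr^2}|\xi|^{2s}|\hat f(\xi)|^2d\xi,\qquad
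\|f\|_{s,\delta}^2=\int_{\mcs_\delta}\int_\mbr|\lambda|^{2s+1}|\hat f(\lambda v)|^2d\lambda\,dv .
\]
The second integral is the part of the first that lies in the visible double cone. We study
\[
\Gamma_s^m(K,\kappa,\delta)=\sup\big\{\|f\|_s/\|f\|_{s,\delta}:\ 0\ne f\in\mce^m_{K,\kappa}\big\}.
\]
Note that $\|f\|_{-1/2,\delta}=\sqrt{2\pi}\|R_\delta f\|_{L^2}$ and $\|f\|_{-1/2}=\sqrt\pi\|Rf\|_{L^2}$. Also, $\|f\|_{0,\delta}$ is a constant multiple of the $L^2$ norm of the filtered back-projection $L_\delta f$.

Our main result is Theorem \ref{thm-main}. For constant intensities it gives, with an absolute constant $C$,
\begin{align}
\|f\|_{L^2}&\le C\kappa^C K^{13/2}\,\delta^{-5/2}\,\|L_\delta f\|_{L^2},\label{eq-i1}\\
\|f\|_{\dot H^{-1/2}}&\le C\kappa^C K^{25/2}\,\delta^{-9/2}\sqrt{\log(4/\delta)}\;\|R_\delta f\|_{L^2}.\label{eq-i2}
\end{align}
Thus the whole Fourier space is recovered, with no bound on $N$ and no loss of derivatives compared with full data. The exponents $5/2$ and $9/2$ are sharp for every $K\ge9$ and $\kappa>1$, see Theorem \ref{thm-angle}. Polynomial growth in $K$ is necessary by Theorem \ref{thm-number}, although we do not find the optimal power. The estimates fail for arbitrarily thin ellipses, and \eqref{eq-i2} fails for two squares.

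Fitting ellipses to a few projections is a classical numerical approach, see for example \cite{WLK}. The closest stability theory known to us is that of Alberti, Arroyo and Santacesaria \cite{AAS}. It gives H\"older or Lipschitz estimates on compact subsets of a finite dimensional manifold, provided that the forward map and its differential are injective. These hypotheses break down when ellipses collide, shrink or fade. Moreover, for severely ill-posed problems the constants in such estimates typically grow exponentially with the dimension, see \cite[Section 2]{AAS} and \cite{Ron}.

Two ideas in our proof come from elsewhere. The first is that most linear projections distort a set of $K$ points only polynomially in $K$. This underlies the comparison of sliced and ordinary Wasserstein distances by Carri\`ere, Cuturi and Oudot \cite{CCO}, see also \cite{NWS}. The second is to organize colliding components in a tree, as Heinrich and Kahn \cite{HK} do for finite mixtures. In our problem the projections are nonlinear and have tangencies of order four, each ellipse contributes a nonlocal profile, and the norm in \eqref{eq-i2} is an endpoint that needs a separate argument.

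Section \ref{sec-sing} describes the projections of one or two ellipses. The stability estimates are proved in Section \ref{sec-stab}, and Section \ref{sec-ex} tests them on examples. Section \ref{sec-con} is a summary.

%%%%%%%%%%%%%%%%%%%
\section{The visible singularities of ellipses}\label{sec-sing}
In Sections \ref{sec-sing} and \ref{sec-stab}, all ellipses have aspect ratio at most $\kappa$. We write $X\lesssim Y$ or $X=O(Y)$ if $|X|\le C\kappa^CY$, where $C$ depends only on $s$. A \emph{small constant} is a number of the form $(C\kappa^C)^{-1}$.

Every ellipse is uniquely $E=z+A\mcb$ with $A$ symmetric and positive definite. We set
\[
r=r(E)=\|A\|,\qquad d(E,E')=|z-z'|+\|A-A'\|,\qquad |P|_E=\sup_E|P|.
\]
For $v\in\mbs^1$, let
\[
\rho=|Av|\in[r/\kappa,r],\qquad \omega_E(v)=Av/\rho,\qquad h_E(v)=z\cdot v+\rho .
\]
Then $h_E$ is the support function of $E$, and $x_E(v)=z+A\omega_E(v)$ is the boundary point with outer normal $v$. The map $\omega_E$ is a diffeomorphism of $\mbs^1$ with derivative $\det A/\rho^2\in[1/\kappa,\kappa]$. Both $r(E)$ and $h_E(v)$ are $1$-Lipschitz with respect to $d$.

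The \emph{segment} $E_t$ from $E$ to $E'$ is obtained by interpolating $(z,A)$ linearly. Its members have aspect ratio at most $\kappa$. If $d(E,E')\le r/2$ and $P$ is affine, then $r(E_t)$ is comparable to $r$ and $|P|_{E_t}\lesssim|P|_E$, since $|\nabla P|\le\kappa|P|_E/r$.

We use the Remez inequality in the following form. For a nonzero trigonometric polynomial $q$ of degree at most $n$,
\begin{equation}\label{eq-remez}
\big|\{\omega\in\mbs^1:|q(\omega)|\le t\|q\|_\infty\}\big|\le C_n\,t^{1/(2n)},\qquad t>0.
\end{equation}
It follows by factoring the associated algebraic polynomial of degree $2n$.

The projection of $\one_E$ in the direction $v$ is singular at the two points
\[
a_E=-h_E(-v),\qquad b_E=h_E(v).
\]
The first lemma says that for most $v$, the singular points of two ellipses stay apart. The difference between $\eta^2$ in (1) and $\eta$ in (2) and (3) is needed for the sharp power of $\delta$.

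\begin{lemma}\label{lm-tan}
For $\eta>0$, each of the following sets of directions has measure $O(\eta^{1/2})$:
\begin{enumerate}
\item $\{v:|b_E-b_{E'}|\le\eta^2d(E,E')\}$, if $E\ne E'$;
\item $\{v:|b_E-a_{E'}|\le\eta\, r(E)\}$;
\item $\{v:|b_E-b_{E'}|\le\eta\, r(E)\}$, if $r(E')\le r(E)/(2\kappa^3)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), symmetry and scaling allow us to take $r(E')\le r(E)=1$. Write $d=d(E,E')$ and $\omega=\omega_E(v)$. Then
\[
b_E-b_{E'}=\rho\,(l+1-\varphi),\qquad l=A^{-1}(z-z')\cdot\omega,\qquad \varphi=|A'A^{-1}\omega|\le\kappa .
\]
The function $q=(l+1)^2-\varphi^2$ is a trigonometric polynomial of degree at most two in $\omega$, and $|q|\lesssim(1+d)|b_E-b_{E'}|$. By \eqref{eq-remez}, it suffices to show that $\|q\|_\infty\gtrsim d(1+d)$.

The odd part of $q$ is $2l$ and the even part is $l^2+1-\varphi^2$. Both are bounded by $\|q\|_\infty$. We have $\|l\|_\infty\ge|z-z'|$. If $v$ is a unit eigenvector of $A-A'$ for an eigenvalue of largest modulus, then
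\[
\rho^2|1-\varphi^2|=\big||Av|^2-|A'v|^2\big|=\|A-A'\|\;v\cdot(A+A')v .
\]
Hence $\|A-A'\|/\kappa\le\|1-\varphi^2\|_\infty\le\kappa^2$. If $\|l\|_\infty\ge2\kappa$, the even part gives $\|q\|_\infty\ge\frac34\|l\|_\infty^2$, while $d\le\|l\|_\infty+1$. If $\|l\|_\infty\le2\kappa$, then $d\lesssim1$ and
\[
\|1-\varphi^2\|_\infty\le\|q\|_\infty+2\kappa\|l\|_\infty\le(1+\kappa)\|q\|_\infty,
\]
so $d\lesssim\|q\|_\infty$. This proves (1).

For (2) and (3), let $H$ be $b_E-a_{E'}$ or $b_E-b_{E'}$, viewed as a function of the angle. The radius of curvature $h_E''+h_E$ lies in $[r/\kappa^2,\kappa r]$. So in both cases $H''+H\ge r_0:=r(E)/(2\kappa^2)$. We may assume that $t:=\eta\, r(E)\le r_0/2$, as the claim is trivial otherwise. Then $H-t$ is the support function of a convex body with nonempty interior, and therefore $\{H\le t\}$ is empty or a single arc. On this arc $H''\ge r_0/2$. It follows that $\{|H|\le t\}$ has measure at most $C(t/r_0)^{1/2}$.
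\end{proof}

To read an intensity from the square root singularity at $b_E$, we use the filter
\[
Tg(p)=\frac{d^2}{dp^2}\int_p^\infty\frac{g(x)}{\sqrt{x-p}}\,dx .
\]
It is a Fourier multiplier of modulus $\sqrt\pi|\lambda|^{3/2}$. Below, $\nabla_E$ denotes the gradient in $(z,A)$ with $P$, $p$ and $v$ fixed.

\begin{lemma}\label{lm-filter}
Fix $v\in\mbs^1$. Let $P$ be affine and $W=|P|_E\,r^{1/2}$. For $u\in C_c^\infty(\mbr\setminus\{a_E\})$,
\[
\langle TR(P\one_E)(\cdot,v),u\rangle=J(P,E)\,u(b_E)+\int_\mbr G_{P,E}(p)u(p)\,dp,
\]
where $J(P,E)=\sqrt2\,\pi\,\rho^{-3/2}\det A\;P(x_E(v))$ and $G_{P,E}$ is linear in $P$. We have $|\nabla_EJ|\lesssim W/r$. For $p\ne a_E,b_E$ and $1\le\gamma\le2$,
\begin{equation}\label{eq-G}
|G_{P,E}(p)|\lesssim W r^{\gamma-1}|p-a_E|^{-\gamma},\qquad
|\nabla_EG_{P,E}(p)|\lesssim W|p-a_E|^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $P(z+Ax)=\beta_0+\beta\cdot x$, and put $\beta_1=\beta\cdot\omega_E(v)$ and $t=(p-z\cdot v)/\rho$. Then
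\[
R(P\one_E)(p,v)=2\rho^{-1}\det A\;(\beta_0+\beta_1t)(1-t^2)_+^{1/2}.
\]
For $n=0,1$, let $F_n(t)=\int_t^\infty x^n(1-x^2)_+^{1/2}(x-t)^{-1/2}dx$. It vanishes for $t\ge1$. For $-1<t\le1$, the substitution $x=t+(1-t)\zeta$ gives
\[
F_n(t)=(1-t)\int_0^1x^n(1+x)^{1/2}(1-\zeta)^{1/2}\zeta^{-1/2}d\zeta .
\]
So $F_n$ is smooth on $(-1,1]$, and $F_n'$ jumps by $\pi/\sqrt2$ at $t=1$. Since $\beta_0+\beta_1=P(x_E(v))$, the stated identity holds with
\[
G_{P,E}(p)=2\rho^{-5/2}\det A\;\big(\beta_0F_0''(t)+\beta_1F_1''(t)\big),\qquad t\ne\pm1 .
\]

Let $y=|1+t|=|p-a_E|/\rho$ and $k\in\{2,3\}$. For $|t|<1$ we have $1+x\ge\max(y,2\zeta)$, so $|F_n^{(k)}|\le C\int_0^1(y+\zeta)^{1/2-k}\zeta^{-1/2}d\zeta$. For $t<-1$, direct differentiation gives $|F_n^{(k)}|\le C\int_0^2\zeta^{1/2}(y+\zeta)^{-1/2-k}d\zeta$. In both cases
\[
|F_n''(t)|+y|F_n'''(t)|\le C\min(y^{-1},y^{-5/2}).
\]
The coefficients of $F_n''$ in $G_{P,E}$ are $O(W/r)$, which gives the first bound in \eqref{eq-G}. Their gradients are $O(W/r^2)$, and $|\nabla_Et|\lesssim(1+y)/r$. Therefore $|\nabla_EG_{P,E}|\lesssim Wr^{-2}y^{-2}$, which is the second bound. The estimate for $\nabla_EJ$ follows from the formula for $J$.
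\end{proof}

We also need some standard Fourier estimates. Let $\xi=\lambda v$ with $\lambda>0$. The decay of Bessel functions gives
\begin{equation}\label{eq-decay}
|\widehat{P\one_E}(\xi)|\lesssim|P|_E\,r^2(1+\lambda r)^{-3/2}.
\end{equation}
For a trigonometric polynomial $q$ of degree at most four, let $\sigma_{E,q}$ be the image of the measure $q(\omega)d\omega$ under $\omega\mapsto z+A\omega$. Stationary phase at $\omega=\pm\omega_E(v)$ gives
\begin{equation}\label{eq-layer}
|\hat\sigma_{E,q}(\xi)|\lesssim\|q\|_\infty(1+\lambda r)^{-1/2}
\end{equation}
and, when $\lambda r\ge1$,
\begin{equation}\label{eq-phase}
\lambda^{1/2}\hat\sigma_{E,q}(\xi)=\sqrt{\frac{2\pi}\rho}\sum_\pm e^{\pm\imath\pi/4}q(\pm\omega_E(v))\,e^{\mp\imath\lambda h_E(\pm v)}+O\Big(\frac{\|q\|_\infty r^{-1/2}}{\lambda r}\Big).
\end{equation}

Now suppose that $d=d(E,E')\le r/2$. Differentiating along the segment from $E$ to $E'$, we find
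\begin{equation}\label{eq-path}
P(\one_{E'}-\one_E)=\int_0^1\sigma_{E_t,q_t}dt,\qquad
q_t(\omega)=\det A_t\;P(z_t+A_t\omega)\;\omega\cdot A_t^{-1}(\dot z+\dot A\omega).
\end{equation}
If $\deg P\le m$, then $q_t$ has degree at most $2+m$ and $\|q_t\|_\infty\lesssim|P|_E\,rd$. Similarly, differentiating $\hat\sigma_{E_t,q}(\xi)$ in $t$ multiplies $q$ by $-\imath\xi\cdot(\dot z+\dot A\omega)$. So for $q$ of degree at most three, \eqref{eq-layer} yields
\begin{equation}\label{eq-move}
|\hat\sigma_{E',q}(\xi)-\hat\sigma_{E,q}(\xi)|\lesssim\lambda d\,\|q\|_\infty(1+\lambda r)^{-1/2}.
\end{equation}

%%%%%%%%%%%%%%%%%%%
\section{The stable reconstruction}\label{sec-stab}
Fix $s\in[-1/2,1/2)$ and put $\alpha=1/2-s\in(0,1]$. Let $f$ be as in \eqref{eq-class}. After merging repeated ellipses, we may assume that the $E_j$ are distinct. Write $r_j=r(E_j)$.

The data cannot control the individual $P_j$, because nearby ellipses may almost cancel. We first rewrite $f$ so that these cancellations are built in. Let
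\[
\tau=c_0\delta^m/K,
\]
where $c_0\le1/(16\kappa)$ is a small constant to be chosen. Join $j$ and $k$ by an edge of length $d(E_j,E_k)$ whenever this length is at most $\tau\min(r_j,r_k)$. Within a connected component, the $r_j$ differ by a factor of at most $(1+\tau)^K<2$. In each component, choose a spanning tree of minimal total length and a root.

Let $\mcc_j$ consist of $j$ and its descendants, and put
\[
Q_j=\sum_{k\in\mcc_j}P_k,\qquad W_j=|Q_j|_{E_j}\,r_j^{1/2}.
\]
If $j$ has parent $j'$, set $g_j=d(E_j,E_{j'})$. If $j$ is a root, set $g_j=\tau r_j$. In both cases $g_j\le\tau r_j$, and
\begin{equation}\label{eq-gap}
d(E_k,E_l)\ge g_j/4\qquad\text{for }k\in\mcc_j,\ l\notin\mcc_j .
\end{equation}
Indeed, if $k$ and $l$ are joined, then their edge could replace the edge $jj'$ in the tree, so its length is at least $g_j$. Otherwise $d(E_k,E_l)>\tau(r_k-d(E_k,E_l))$, and so $d(E_k,E_l)>\tau r_k/2\ge\tau r_j/4$.

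Suppose that $\Phi(P,E)$ is linear in $P$. Define $D_j\Phi=\Phi(Q_j,E_j)-\Phi(Q_j,E_{j'})$, omitting the second term when $j$ is a root. Telescoping along the branches gives, for every $i$,
\begin{equation}\label{eq-tele}
\sum_{k\in\mcc_i}\Phi(P_k,E_k)=\Phi(Q_i,E_i)+\sum_{j\in\mcc_i\setminus\{i\}}D_j\Phi,
\qquad \sum_k\Phi(P_k,E_k)=\sum_jD_j\Phi .
\end{equation}
The size of this decomposition is measured by
\[
M=\max_jW_j\,g_j^\alpha .
\]
We show that a single well chosen visible projection controls $M$.

\begin{theorem}\label{thm-M}
There is a small constant $c_0$ for which
\[
M\lesssim K^{9\alpha+1/2}\,\delta^{-4\alpha-1/2-m}\,\|f\|_{s,\delta}.
\]
\end{theorem}

\begin{proof}
Let $i$ attain the maximum, and write $\mcc=\mcc_i$, $g=g_i$, $r=r_i$. Until $c_0$ is chosen, no implicit constant depends on it.

\emph{The direction.} Let $\eta=c_1\delta^2K^{-4}\le1$ with $c_1$ a small constant. Write $a_l,b_l$ for $a_{E_l},b_{E_l}$. We ask that for all $k\in\mcc$,
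\begin{equation}\label{eq-good}
\begin{aligned}
|b_k-b_l|&>\eta^2g/4&&\text{if }l\notin\mcc,\\
|b_k-a_l|&>\eta r/2&&\text{for every }l,\\
|b_k-b_l|&>\eta r/2&&\text{if }r_l\le r/(4\kappa^3).
\end{aligned}
\end{equation}
By Lemma \ref{lm-tan}, \eqref{eq-gap} and $r_k\ge r/2$, this holds for both $v$ and $-v$ outside a set of measure $O(K^2\eta^{1/2})$. We choose $c_1$ so that this measure is at most $\delta/2$.

Write $Q_i(z_i+A_ix)=\beta_0+\beta\cdot x$, so that $|Q_i|_{E_i}=|\beta_0|+|\beta|$. Outside another set of measure $\delta/2$,
\[
\max_\pm|Q_i(x_{E_i}(\pm v))|=|\beta_0|+|\beta\cdot\omega_{E_i}(v)|\gtrsim\delta^m|Q_i|_{E_i}.
\]
The remaining directions in $\mcs_\delta$ have measure at least $\delta$. One of them satisfies
\begin{equation}\label{eq-one}
\int_\mbr|\lambda|^{2s+1}|\hat f(\lambda v)|^2d\lambda\le\delta^{-1}\|f\|_{s,\delta}^2 .
\end{equation}
Replacing it by its negative if necessary, we obtain $v$ satisfying \eqref{eq-good}, \eqref{eq-one} and
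\begin{equation}\label{eq-J}
|J(Q_i,E_i)|\gtrsim\delta^mW_i=\delta^mMg^{-\alpha}.
\end{equation}

\emph{The test function.} Let $\eps=\eta^2g/(8K)$. Convolve the indicator of the $\eps$-neighborhood of $\{b_k:k\in\mcc\}$ with a standard mollifier supported in $[-\eps,\eps]$, and call the result $u$. Then $0\le u\le1$, $|u''|\le C\eps^{-2}$ and $|\supp u|\le4K\eps$. Interpolating between the $L^2$ norms of $u$ and $u''$ gives $\int|\lambda|^{2-2s}|\hat u|^2d\lambda\le CK\eps^{-2\alpha}$. By \eqref{eq-one} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-upper}
|\langle TRf(\cdot,v),u\rangle|\lesssim K^{1/2}\eps^{-\alpha}\delta^{-1/2}\|f\|_{s,\delta}.
\end{equation}

By \eqref{eq-good}, $u(b_l)$ equals one for $l\in\mcc$ and zero otherwise. Put $d_0=\eta r/4$. Since $2\eps\le d_0$, the support of $u$ has distance at least $d_0$ from every $a_l$, and from every $b_l$ with $r_l\le r/(4\kappa^3)$. Let $V(P,E)=\int G_{P,E}\,u\,dp$. Lemma \ref{lm-filter} and \eqref{eq-tele} give
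\begin{equation}\label{eq-id}
\langle TRf(\cdot,v),u\rangle=J(Q_i,E_i)+\sum_{j\in\mcc\setminus\{i\}}D_jJ+\sum_jD_jV .
\end{equation}

\emph{The errors.} We claim that every term in the two sums is $O(Z)$, where $Z=M\tau^{1-\alpha}r^{-\alpha}$. We use two bounds. First, $W_j\le Mg_j^{-\alpha}$ and $g_j\le\tau r_j$ imply
\begin{equation}\label{eq-e1}
W_jg_j/r_j\le M\tau^{1-\alpha}r_j^{-\alpha}\lesssim Z\qquad\text{if }r_j\ge r/(4\kappa^3).
\end{equation}
Second, $|\supp u|\le\eta^2\tau r$ and $\alpha\le1$ imply
\begin{equation}\label{eq-e2}
M\tau^{-\alpha}d_0^{-1-\alpha}\,|\supp u|\le16\,\eta^{1-\alpha}Z\le16Z .
\end{equation}
For $j\in\mcc\setminus\{i\}$, we have $|D_jJ|\lesssim W_jg_j/r_j$ and $r_j\ge r/2$, so \eqref{eq-e1} applies. For $D_jV$ there are three cases.

If $j$ is a root, take $\gamma=1+\alpha$ in \eqref{eq-G}. On $\supp u$ we get $|G_{Q_j,E_j}|\lesssim W_jr_j^\alpha d_0^{-1-\alpha}\le M\tau^{-\alpha}d_0^{-1-\alpha}$, and \eqref{eq-e2} applies.

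If $j$ is not a root and $g_j\ge d_0/2$, take $\gamma=1$. On $\supp u$, both kernels $G_{Q_j,E_j}$ and $G_{Q_j,E_{j'}}$ are $O(W_j/d_0)=O(Md_0^{-1-\alpha})$. Again \eqref{eq-e2} applies.

Finally, suppose that $j$ is not a root and $g_j<d_0/2$. Along the segment from $E_j$ to $E_{j'}$, each singular point moves by at most $g_j$. In particular, the left one stays at distance at least $d_0/2$ from $\supp u$. At points $p\in\supp u$ with $|p-b_j|>g_j$, the gradient bound in \eqref{eq-G} gives
\[
|G_{Q_j,E_j}(p)-G_{Q_j,E_{j'}}(p)|\lesssim W_jg_jd_0^{-2}\le Md_0^{-1-\alpha},
\]
which is covered by \eqref{eq-e2}. Points $p\in\supp u$ with $|p-b_j|\le g_j$ can exist only if $r_j>r/(4\kappa^3)$. Their distance from $a_j$ and $a_{j'}$ is at least $2r_j/\kappa-2g_j\ge r_j/\kappa$, so both kernels are $O(W_j/r_j)$ there. These points contribute $O(W_jg_j/r_j)$, which is covered by \eqref{eq-e1}. The claim is proved.

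Since $g\le\tau r$, the total error in \eqref{eq-id} is
\[
O(KZ)=O(K\tau Mg^{-\alpha})=O(c_0\delta^mMg^{-\alpha}).
\]
Choose $c_0$ so that this is at most half of the lower bound in \eqref{eq-J}. Comparison with \eqref{eq-upper} gives
\[
\delta^mM\lesssim K^{1/2}(g/\eps)^\alpha\delta^{-1/2}\|f\|_{s,\delta}.
\]
It remains to note that $g/\eps=8K\eta^{-2}\lesssim K^9\delta^{-4}$.
\end{proof}

The quantity $M$ does not refer to any direction, so it also bounds the invisible part of $f$. This leads to the main theorem.

\begin{theorem}\label{thm-main}
Let $K\ge1$, $\kappa\ge1$, $m\in\{0,1\}$ and $0<\delta<\pi/2$. With $C$ depending only on $s$, the following hold.
\begin{enumerate}
\item If $-1/2<s<1/2$ and $\alpha=1/2-s$, then
\[
\Gamma^m_s(K,\kappa,\delta)\le C\kappa^CK^{10\alpha+3/2}\,\delta^{-4\alpha-1/2-m(1+\alpha)}.
\]
\item If $s=-1/2$, then
\[
\Gamma^m_{-1/2}(K,\kappa,\delta)\le C\kappa^CK^{25/2}\,\delta^{-9/2-2m}\sqrt{\log(4/\delta)}.
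\]
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{eq-tele}, $f=\sum_jf_j$, where $f_j=Q_j\one_{E_j}$ for a root and $f_j=Q_j(\one_{E_j}-\one_{E_{j'}})$ otherwise. Put $\ell_j=r_j$ in the first case and $\ell_j=g_j$ in the second. Then $W_j\ell_j^\alpha\le M':=\tau^{-\alpha}M$, and Theorem \ref{thm-M} gives
\begin{equation}\label{eq-Mp}
M'\lesssim K^{10\alpha+1/2}\delta^{-4\alpha-1/2-m(1+\alpha)}\|f\|_{s,\delta}.
\end{equation}
From \eqref{eq-decay}, \eqref{eq-layer} and \eqref{eq-path}, we obtain
\begin{equation}\label{eq-fj}
\lambda^{1/2}|\hat f_j(\lambda v)|\lesssim W_j\ell_j\min\big\{(\lambda r_j)^{1/2},\,1,\,(\lambda\ell_j)^{-1}\big\}.
\end{equation}
If $|s|<1/2$, it follows that
\[
\|f_j\|_s^2\lesssim W_j^2\ell_j^2\int_0^\infty\min\{1,(\lambda\ell_j)^{-2}\}\lambda^{2s}d\lambda\lesssim W_j^2\ell_j^{2\alpha}.
\]
So $\|f\|_s\lesssim KM'$, and \eqref{eq-Mp} proves (1).

Now let $s=-1/2$ and $\alpha=1$. The same computation would lose a factor $\log(r_j/\ell_j)$, which is unbounded. We show that the frequencies responsible for this loss are themselves controlled by visible ones. For $\La\in2^{\mathbb Z}$ and $S\subset\mbs^1$, put
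\[
U_S(\La)=\int_\La^{2\La}\int_S|\lambda^{1/2}\hat f(\lambda v)|^2\,dv\,\frac{d\lambda}\lambda .
\]
Then $\sum_\La U_{\mbs^1}=\|f\|_{-1/2}^2$ and $\sum_\La U_{\mcs_\delta}\le\|f\|^2_{-1/2,\delta}$. Let $\mathcal T$ be the set of all the numbers $r_j$ and $d(E_j,E_k)$, $j\ne k$. It has at most $K^2$ elements. Define
\[
L=L(\La)=\min_{t\in\mathcal T}\max\{\La t,(\La t)^{-1}\}.
\]
By \eqref{eq-fj}, we always have $U_{\mbs^1}(\La)\lesssim(KM')^2$. We claim that also
\begin{equation}\label{eq-band}
U_{\mbs^1}(\La)\lesssim\delta^{-9-4m}\big(U_{\mcs_\delta}(\La)+(KM')^2L^{-1/4}\big).
\end{equation}

To prove this, we may assume that $L\ge2$. Let $\lambda\in[\La,2\La]$. Each $t\in\mathcal T$ is either \emph{short}, meaning $\La t\le1/L$, or \emph{long}, meaning $\La t\ge L$. Call $j$ active if $\ell_j$ is short and $r_j$ is long. Roots are never active. By \eqref{eq-fj}, each inactive index contributes $O(M'L^{-1/2})$ to $\lambda^{1/2}\hat f$.

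Group two active indices together if their ellipses are at short distance. This relation is transitive because $2/L<L$. In each group $\nu$, choose one ellipse $E_\nu$. For $j\in\nu$, formula \eqref{eq-path} writes $f_j$ as an average of measures $\sigma_{E,q}$ with
\[
\deg q\le2+m,\qquad \|q\|_\infty\lesssim M'r_\nu^{1/2},\qquad d(E,E_\nu)\le\frac2{L\La}\le\frac{r_\nu}2 .
\]
By \eqref{eq-move}, replacing each such $E$ by $E_\nu$ changes $\lambda^{1/2}\hat f_j$ by $O(M'/L)$. After this replacement, the group adds up to one measure $\sigma_{E_\nu,q_\nu}$ with $\deg q_\nu\le2+m$. Hence \eqref{eq-phase} gives
\begin{equation}\label{eq-sum}
\lambda^{1/2}\hat f(\lambda v)=\sum_{\nu,\pm}B_\nu^\pm(v)\,e^{\mp\imath\lambda h_{E_\nu}(\pm v)}+O(KM'L^{-1/2}),
\end{equation}
where $|B_\nu^\pm(v)|=(2\pi/|A_\nu v|)^{1/2}|q_\nu(\pm\omega_{E_\nu}(v))|$ and $\sum_{\nu,\pm}\|B^\pm_\nu\|_\infty\lesssim KM'$.

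Let $\lambda H(v)$ be the difference of the phases of two distinct terms in \eqref{eq-sum}. The radii $r_\nu$ and the distances between different $E_\nu$ are long. Applying Lemma \ref{lm-tan}(1) for equal signs and Lemma \ref{lm-tan}(2) for opposite signs, we get $|\{\La|H|\le y\}|\lesssim(y/L)^{1/4}$ for all $y>0$. Therefore
\[
\int_{\mbs^1}\Big|\int_\La^{2\La}e^{\imath\lambda H(v)}\frac{d\lambda}\lambda\Big|\,dv
\lesssim\int_{\mbs^1}\min\Big\{1,\frac1{\La|H|}\Big\}dv
\lesssim\sum_{n\ge0}2^{-n}\Big(\frac{2^n}L\Big)^{1/4}\lesssim L^{-1/4}.
\]
Squaring \eqref{eq-sum}, we conclude that for $S=\mbs^1$ and for $S=\mcs_\delta$,
\[
U_S(\La)=\log2\,\sum_{\nu,\pm}\int_S|B_\nu^\pm|^2dv+O\big((KM')^2L^{-1/4}\big).
\]
By \eqref{eq-remez}, $|B_\nu^\pm|\gtrsim\delta^{4+2m}\|B_\nu^\pm\|_\infty$ on at least half of $\mcs_\delta$. So $\int_{\mbs^1}|B^\pm_\nu|^2\lesssim\delta^{-9-4m}\int_{\mcs_\delta}|B_\nu^\pm|^2$, and \eqref{eq-band} follows.

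The two bounds for $U_{\mbs^1}$ combine to give
\[
U_{\mbs^1}(\La)\lesssim\delta^{-9-4m}U_{\mcs_\delta}(\La)+(KM')^2\min\{1,\delta^{-13}L(\La)^{-1/4}\}.
\]
For each $t\in\mathcal T$, the sum of $\min\{1,\delta^{-13}\max(\La t,(\La t)^{-1})^{-1/4}\}$ over dyadic $\La$ is at most $C\log(4/\delta)$. Summing over $\La$, we obtain
\[
\|f\|_{-1/2}^2\lesssim\delta^{-9-4m}\|f\|_{-1/2,\delta}^2+K^4M'^2\log(4/\delta).
\]
Together with \eqref{eq-Mp}, this proves (2).
\end{proof}

The theorem determines how robust an exact reconstruction method can be on the ellipse images. We state this for $L^2$ data. Let $X$ be the real Hilbert space with norm $\|\cdot\|_{-1/2}$.

\begin{corollary}\label{cor-rob}
Let $\Gamma=\Gamma^m_{-1/2}(2K,\kappa,\delta)$. There is a map $\mathcal N:L^2(\mbr\times\mcs_\delta)\to X$ with Lipschitz constant $\sqrt{2\pi}\,\Gamma$ such that $\mathcal N(R_\delta f)=f$ for all $f\in\mce^m_{K,\kappa}$. No map with this property has a smaller Lipschitz constant. For every $f^*\in X$ and every noise term $e\in L^2$,
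\[
\|\mathcal N(R_\delta f^*+e)-f^*\|_X\le\sqrt{2\pi}\,\Gamma\|e\|_{L^2}+(1+\Gamma)\operatorname{dist}_X(f^*,\mce^m_{K,\kappa}).
\]
\end{corollary}

\begin{proof}
Since $\mce^m_{K,\kappa}-\mce^m_{K,\kappa}=\mce^m_{2K,\kappa}$, the map $R_\delta f\mapsto f$ is well defined on $R_\delta\mce^m_{K,\kappa}$ and has Lipschitz constant exactly $\sqrt{2\pi}\,\Gamma$. By Kirszbraun's theorem, a Lipschitz map from a subset of a Hilbert space to a Hilbert space extends to the whole space with the same constant. This defines $\mathcal N$. For the error bound, compare with $\mathcal N(R_\delta f)=f$ for $f\in\mce^m_{K,\kappa}$, and use $\sqrt{2\pi}\|R_\delta(f^*-f)\|_{L^2}\le\|f^*-f\|_X$.
\end{proof}

So a network trained on such images is approximating a map that extends to all data with polynomially bounded noise amplification. We make no claim that a particular training procedure finds this extension.

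%%%%%%%%%%%%%%%%%%%
\section{The examples}\label{sec-ex}
The ratio $\|f\|_s/\|f\|_{s,\delta}$ is invariant under dilations, so every compactly supported example below can be placed inside $\mcb$.

\subsection{The visible angle}
The worst behavior in $\delta$ comes from ellipses that osculate at both visible ends.

\begin{theorem}\label{thm-angle}
Let $-1/2\le s<1/2$, $K\ge9$ and $\kappa>1$. Then $\Gamma^0_s(K,\kappa,\delta)\ge c\,\delta^{-4\alpha-1/2}$, where $c>0$ depends only on $s$.
\end{theorem}

\begin{proof}
For $j,k\in\{-1,0,1\}$ and small $t>0$, let $E_{jk}$ have center $(2t(j-k),0)$ and matrix $I+t(j+k)\operatorname{diag}(2,1)$. Its aspect ratio tends to one as $t\to0$, and
\[
h_{E_{jk}}(v)=1+t\big(j\psi_+(v)+k\psi_-(v)\big)+O(t^2),\qquad\psi_\pm(v)=(1\pm v_1)^2 .
\]
Let $w_0=-2$, $w_{\pm1}=1$ and $f_t=\sum_{j,k}w_jw_k\one_{E_{jk}}$. We have $\hat\one_E(\xi)=\det A\;e^{-\imath z\cdot\xi}\hat\one_\mcb(A\xi)$ and $\hat\one_\mcb(\xi)=2\pi J_1(|\xi|)/|\xi|$. Put $\lambda=\mu/t$. The asymptotic formula for the Bessel function $J_1$ gives, locally uniformly in $\mu>0$ as $t\to0$,
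\[
\lambda^{3/2}\hat f_t(\lambda v)=\sqrt{8\pi}\cos\Big(\lambda-\frac{3\pi}4\Big)\Psi(\mu,v)+o(1),\qquad
\Psi=16\sin^2\frac{\mu\psi_+}2\,\sin^2\frac{\mu\psi_-}2 .
\]

Every derivative of $\hat\one_\mcb$ is $O((1+|\xi|)^{-3/2})$, and $f_t$ is a sum of second differences in $(z,A)$. Hence $|\hat f_t(\lambda v)|\le C\min\{\lambda^{-3/2},t^2(1+\lambda)^{1/2}\}$. The frequencies $\lambda\le1$ thus contribute $O(t^4)$ to the squared norms. For $\lambda\ge1$, we have $\lambda^{3/2}|\hat f_t|\le C\min(1,\mu^2)$. Dominated convergence and the Riemann--Lebesgue lemma give, for $S=\mbs^1$ and $S=\mcs_\delta$,
\[
t^{-2\alpha}\int_S\int_0^\infty|\hat f_t(\lambda v)|^2\lambda^{2s+1}d\lambda\,dv\longrightarrow
4\pi\int_S\int_0^\infty\Psi^2\mu^{-1-2\alpha}d\mu\,dv .
\]
For $S=\mbs^1$, the limit is a positive number depending only on $s$. For $v\in\mcs_\delta$, we use $\Psi\le16\sin^2(\mu\psi_-/2)$ and $\psi_-\le\delta^4$ to bound the inner integral by $C\delta^{8\alpha}$. So the limit for $S=\mcs_\delta$ is at most $C\delta^{8\alpha+1}$, and the theorem follows.
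\end{proof}

For fixed $K\ge9$ and $\kappa>1$, the constant $\Gamma_s^0$ therefore has exact order $\delta^{4s-5/2}$ when $|s|<1/2$. At $s=-1/2$, the two bounds differ only by the factor $\sqrt{\log(4/\delta)}$.

\subsection{The number of ellipses}
For a lower bound in $K$, we approximate a nearly invisible smooth image by disks.

\begin{theorem}\label{thm-number}
Fix $-1/2\le s<1/2$ and $0<\delta<\pi/2$. For every $\eps>0$, there is $c>0$ such that $\Gamma_s^0(K,1,\delta)\ge cK^{1-s-\eps}$ for all $K$.
\end{theorem}

\begin{proof}
Fix an integer $N\ge2$, a nonzero radial $\phi_0\in C_c^\infty(\mcb)$, and a nonzero $\chi\in C_c^\infty(-1,1)$ with $\chi\ge0$. Constants may depend on these choices and on $s,\delta$. Put $\phi=\Delta^N\phi_0$. For a large integer $L$, let $\mu_L$ be the measure with mass $L^{-2}\chi(k/L^2)$ at $(k/L,0)$, $k\in\mathbb Z$. By Poisson summation,
\[
\hat\mu_L(\xi)=\sum_{k\in\mathbb Z}\hat\chi\big(L(\xi_1+2\pi Lk)\big).
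\]
Thus $|\hat\mu_L|\le C$ everywhere, and $|\hat\mu_L|\le C(L|\xi_1|)^{-2N}$ for $|\xi_1|\le\pi L$. On the visible cone $|\xi|\le|\xi_1|/\cos\delta$. Since $|\hat\phi|=|\xi|^{2N}|\hat\phi_0|$ and $\hat\phi_0$ decays rapidly, we get $\|\mu_L*\phi\|_{s,\delta}\le CL^{-2N}$. On the other hand, $\mu_L$ is positive and supported in $|x_1|\le L$, so $\operatorname{Re}\hat\mu_L\ge c$ for $|\xi_1|\le1/L$. This gives $\|\mu_L*\phi\|_s\ge cL^{-1/2}$.

Let $\phi_n$ be obtained by averaging $\phi$ over each annulus $(k-1)/n\le|x|<k/n$. It is a linear combination of the indicators of $n$ disks. We claim that $e=\phi-\phi_n$ satisfies
\begin{equation}\label{eq-app}
\|e\|_s\le Cn^{s-1}.
\end{equation}
We have $|e|\le C/n$. Also, $e$ is the divergence of the field $x|x|^{-2}\int_0^{|x|}e(t)\,t\,dt$, which is supported in $\overline\mcb$ and bounded by $C/n^2$. These facts give \eqref{eq-app} for $s=0$ and $s=-1$, and hence for $s$ in between. Since $e$ has total variation at most $C$, we also have $\|e(\cdot+y)-e\|_{L^2}^2\le Cn^{-1}\min(|y|,n^{-1})$. Integrating against $|y|^{-2-2s}dy$ gives \eqref{eq-app} for $0<s<1/2$.

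Take $n=L^N$ and $f=\mu_L*\phi_n$. This function involves at most $2L^{N+2}$ disks. By \eqref{eq-app}, for large $L$,
\[
\|f\|_s\ge cL^{-1/2},\qquad\|f\|_{s,\delta}\le CL^{-N(1-s)}.
\]
The constant $\Gamma^0_s$ is nondecreasing in $K$, and $(N(1-s)-1/2)/(N+2)\to1-s$ as $N\to\infty$. This finishes the argument.
\end{proof}

\subsection{Further discussions}
Three more examples show which features of the images are responsible for stability.

First, the aspect ratio must be bounded. For a single ellipse,
\[
\int_0^\infty|\hat\one_E(\lambda v)|^2\lambda^{2s+1}d\lambda=C(\det A)^2|Av|^{-2s-2}.
\]
Take $A=\operatorname{diag}(1,1/\kappa)$. Then $|Av|\ge\cos\delta$ on $\mcs_\delta$, while $\int_{\mbs^1}|Av|^{-2s-2}dv\to\infty$ as $\kappa\to\infty$. So $\Gamma_s^0(1,\kappa,\delta)\to\infty$. This is consistent with the poor reconstruction of thin ellipses reported in \cite{WZ}.

Second, ellipses cannot be replaced by squares. Let $Q=[0,1]^2$ and $f_t=t^{-1}(\one_{Q+(0,t)}-\one_Q)$. Then $|\hat f_t(\xi)|\le C(1+|\xi_1|)^{-1}$, so $\|R_\delta f_t\|_{L^2}$ stays bounded as $t\to0$. However, $|\hat f_t|$ tends to $4|\sin(\xi_1/2)\sin(\xi_2/2)|/|\xi_1|$, whose square is not integrable against $|\xi|^{-1}d\xi$. By Fatou's lemma, $\|f_t\|_{-1/2}\to\infty$. Having few parameters is therefore not enough for \eqref{eq-i2}.

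Third, the polynomial bound needs sharp edges. Let $\phi$ be $\one_\mcb$ blurred by a radial Gaussian. The function $f=\partial_2^{K-1}\phi$ is a limit of linear combinations of $K$ translates of $\phi$, and
\[
\frac{\|f\|_s^2}{\|f\|^2_{s,\delta}}=\frac{\int_{\mbs^1}|v_2|^{2K-2}dv}{2\int_{\mcs_\delta}|v_2|^{2K-2}dv}\ge cK^{-1/2}(\sin\delta)^{2-2K}.
\]
So for blurred disks the stability constant is exponential in $K$. Theorem \ref{thm-main} avoids this by recovering low invisible frequencies from high visible ones. In particular, it concerns data with unlimited resolution in $p$.

%%%%%%%%%%%%%%%%%%%
\section{Conclusion}\label{sec-con}
On sums of $K$ ellipses of bounded aspect ratio, limited angle data determine the whole image with Lipschitz stability in the full-angle norms. The best Lipschitz constant of an exact reconstruction map is polynomial in $K$, $\kappa$ and $1/\delta$. For constant intensities, we found the sharp exponent of $\delta$. Two quantitative questions remain open. One is the exponent of $K$, which for $L^2$ data lies between $3/2$ and $25/2$. The other is the exponent of $1/\delta$ for affine intensities, which for $L^2$ data lies between $9/2$ and $13/2$.

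\end{document}
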